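# On Spontaneous Intermittency in Mutual Information Optimal Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mutual information optimal control problem (MIOCP), a feedback policy is optimized together with a state-independent prior. At intermediate temperatures, the resulting policy can be stochastic at some time steps and deterministic at others. We ask whether this pattern disappears over long horizons, so that the prior inherits the time symmetry of the problem data. It need not.

We first consider an arbitrary controllable plant with an exponentially unstable mode and a penalty on the input rate, sampled $N$ times per unit time. The optimal average cost is of order $N\log N$ for constant Gaussian priors, but $(N\log N)^{3/4}$ for time-varying ones. For unrestricted priors, the corresponding orders are $(N\log N)^{3/4}$ and $N^{3/4}$. Thus, time invariance costs an unbounded factor in both cases.

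We then construct a two-state system of period two whose long-run fraction of stochastic time steps is a devil's staircase in the temperature. At uncountably many temperatures, no periodic Gaussian prior of any period is optimal.

## 1 Introduction

Mutual information regularization penalizes the Kullback–Leibler (KL) divergence of a policy from a prior that is itself a decision variable [1, 2]. Enami and Kashima [3] studied it for linear systems with quadratic costs and Gaussian priors. They gave conditions under which the optimal policy is stochastic at low temperature and deterministic at high temperature. In their experiments at intermediate temperatures, the prior covariance vanishes at some time steps only. Their horizon is five steps, so this could be a boundary effect.

Whether the pattern persists matters because long-run formulations usually build in time invariance. A single prior is used in [1, 2], and the controllers in [4, 5] are stationary. When the penalty is directed information, convex formulations justify such a restriction for linear Gaussian plants [6] and for static plants [7]. The MIOCP is nonconvex, and these arguments do not apply to it.

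This paper asks whether an optimal prior inherits the time symmetry of the data, and how much is lost by imposing that symmetry. For time-invariant data, we determine the order of the optimal cost under fast sampling for four classes of priors, with exponents that do not depend on the plant. We then show that periodic data need not admit any periodic optimal Gaussian prior. The second result also describes, for the system constructed, how policy stochasticity varies in the intermediate regime left open in [3].

Two earlier works are particularly close.

- Fox and Tishby [8] charged a reactive policy for its information about time and found a period-doubling bifurcation in an example with a hidden state. Our systems are linear and fully observed, and we obtain sharp unbounded losses and aperiodicity.
- Dance and Silander [9] related optimal schedules of a scalar Kalman filter to mechanical words. Their model prescribes two actions and a fixed fee. In the MIOCP, the variances range over a continuum and there is no fixed fee, so even the on–off structure has to be proved.

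Our proof of the second result adapts the crossing argument of Aubry and Le Daeron [10]. The idea of forcing aperiodicity through the continuous dependence of an optimal frequency on a parameter appears in [11].

**Organization.** Section 2 states the problem. Section 3 treats time-invariant data, Section 4 treats periodic data, and Section 5 concludes. The main proofs are in the appendices.

**Notation.** We write $\|x\|_Q^2=x^\top Qx$, and $|A|$ is the determinant of a matrix $A$. The Gaussian law $\mathcal N(0,\Sigma)$ may be degenerate. The relation $a_N\asymp b_N$ means that $a_N/b_N$ lies between two positive constants for all large $N$.

## 2 Problem Formulation

**Problem 1.** Given a prior class $\mathcal C$ and a temperature $\varepsilon>0$, minimize
$$
J_T(\pi,\rho)=\mathbb E\Big[\sum_{k=0}^{T-1}\Big\{\tfrac12\|x_k\|_{Q_k}^2+\tfrac12\|u_k\|_{R_k}^2+\varepsilon\mathcal D_{\rm KL}[\pi_k(\cdot|x_k)\|\rho_k]\Big\}+\tfrac12\|x_T\|_F^2\Big]
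$$
over policies $\pi$ and priors $\rho\in\mathcal C$, subject to
$$
x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad u_k\sim\pi_k(\cdot|x_k),\qquad x_0=w_{-1}.
$$
Here $Q_k,F\succeq0$, $R_k\succ0$, $u_k\in\mathbb R^m$, and the $w_k\sim\mathcal N(0,\Sigma_{w_k})$ are independent with $\Sigma_{w_k}\succ0$. ◇

Let $\mathcal R$ be the class of priors $\rho_k=\mathcal N(0,\Sigma_{\rho_k})$, which gives the problem of [3]. Let $\mathcal A$ be the class of all sequences of probability measures on $\mathbb R^m$. The subclasses $\mathcal R_{\rm c}$ and $\mathcal A_{\rm c}$ consist of the priors that do not depend on $k$. The policy may depend on $k$ in all four cases.

We use the following results from [3, Sections 3 and 4].

**Proposition 1.** For $\rho\in\mathcal R$, set $\Pi_T=F$ and
$$
\begin{aligned}
C_k&=(R_k+B_k^\top\Pi_{k+1}B_k)/\varepsilon,\\
\Sigma_{\pi_k}&=\Sigma_{\rho_k}^{1/2}(I+\Sigma_{\rho_k}^{1/2}C_k\Sigma_{\rho_k}^{1/2})^{-1}\Sigma_{\rho_k}^{1/2},\\
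\Pi_k&=Q_k+A_k^\top\Pi_{k+1}A_k-A_k^\top\Pi_{k+1}B_k\Sigma_{\pi_k}B_k^\top\Pi_{k+1}A_k/\varepsilon .
\end{aligned}
$$
The optimal policy for $\rho$ is $\mathcal N(-\Sigma_{\pi_k}B_k^\top\Pi_{k+1}A_kx/\varepsilon,\ \Sigma_{\pi_k})$. Its cost $J_T(\rho)$ satisfies
$$
2J_T(\rho)=\sum_{k=0}^T\mathrm{Tr}[\Pi_k\Sigma_{w_{k-1}}]+\varepsilon\sum_{k=0}^{T-1}\log|I+\Sigma_{\rho_k}C_k|, \tag{1}
$$
and attains its minimum on $\mathcal R$. ◇

We call step $k$ *stochastic* if $\Sigma_{\rho_k}\ne0$, or equivalently $\Sigma_{\pi_k}\neq0$. At every other step, $u_k=0$.

## 3 The Cost of a Time-Invariant Prior

Consider the plant $dz=(\mathsf Az+\mathsf Bu)\,dt+d\beta$, where $\beta$ is a standard Brownian motion, with running cost $\frac12(\|z\|^2+\|u\|^2+\|\dot u\|^2)$. Sample it with period $h=1/N$, where $N$ is an integer. Storing the last input and its increment gives the state $x=(z,y,e)$ and the time-invariant data
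$$
\begin{aligned}
z_{k+1}&=e^{\mathsf Ah}z_k+\int_0^he^{\mathsf As}ds\;\mathsf Bu_k+w^z_k,\\
y_{k+1}&=u_k+w_k^y,\qquad e_{k+1}=u_k-y_k+w_k^e,\\
Q_k&=F=\mathrm{diag}(hI,\,0,\,I/h),\qquad R_k=hI .
\end{aligned} \tag{2}
$$
Here $w_k^z$ is the sampled plant noise. The independent terms $w_k^y,w_k^e\sim\mathcal N(0,h^2I)$ are included so that $\Sigma_{w_k}\succ0$. Define the optimal cost per unit time by
$$
\mathcal J_N(\mathcal C)=\limsup_{T\to\infty}\ \inf_{\pi,\ \rho\in\mathcal C}\frac{J_T(\pi,\rho)}{Th}.
$$

**Theorem 1.** Suppose that $(\mathsf A,\mathsf B)$ is controllable and that $\mathsf A$ has an eigenvalue with positive real part. For every fixed $\varepsilon>0$, as $N\to\infty$,
$$
\begin{aligned}
\mathcal J_N(\mathcal R_{\rm c})&\asymp N\log N, &\qquad \mathcal J_N(\mathcal R)&\asymp(N\log N)^{3/4},\\
\mathcal J_N(\mathcal A_{\rm c})&\asymp(N\log N)^{3/4}, &\qquad \mathcal J_N(\mathcal A)&\asymp N^{3/4}.
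\end{aligned}
$$
◇

**Corollary 1.** Under the same assumptions, there are $c,C>0$ with the following property. If $N$ is large and $T\ge T_0(N)$, then for every optimal prior in $\mathcal R$, the fraction of steps with $\lambda_{\max}(\Sigma_{\rho_k})\ge N^{-1/2}$ lies between $c(N\log N)^{-1/4}$ and $C(N\log N)^{-1/4}$. ◇

Both statements are proved in Appendix A. The corollary shows that intermittency is not a boundary effect: on arbitrarily long horizons, the optimal prior is nearly degenerate outside a small fraction of the steps.

The exponent has a simple interpretation. Delivering a unit impulse in a burst of duration $L$ incurs a rate penalty of order $L^{-3}$ and occupies about $NL$ steps. If each step costs $\kappa$ nats, balancing $L^{-3}$ against $\kappa NL$ gives $(\kappa N)^{3/4}$.

- A discrete prior that follows the clock achieves $\kappa\asymp1$.
- A constant prior also pays for the position within the burst, so $\kappa\asymp\log N$.
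- A Gaussian prior pays for reproducing the previous input precisely, so again $\kappa\asymp\log N$.
- A constant Gaussian prior pays this last price at every step.

**Remark 1.** The lower bounds do not use the law of $x_0$. They therefore apply to a stationary policy started from an invariant law, for which the best prior is constant. With information priced at $\varepsilon$, time-invariant linear Gaussian controllers, as in [5], lose a factor of order at least $(N\log N)^{1/4}$ against time-varying Gaussian ones. Arbitrary stationary controllers, as in [4], lose a factor of order at least $(\log N)^{3/4}$ against arbitrary time-varying ones. ◇

## 4 Aperiodic Priors and the Temperature Parameter

One might try to recover the loss by allowing periodic priors. We now show that periodicity can fail as well. Let $\mathcal C=\mathcal R$, let $T$ be even, and consider the single-input system of period two given by
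$$
\begin{aligned}
k\text{ even}:&\quad A_k=\mathrm{diag}(1,0),\quad B_k=(1,1)^\top,\quad Q_k=\mathrm{diag}(1,\mu),\\
k\text{ odd}:&\quad A_k=\mathrm{diag}(1,-1),\quad B_k=(0,1)^\top,\quad Q_k=0,
\end{aligned} \tag{3}
$$
with $R_k=1/10$, $F=\mathrm{diag}(1,\mu)$ and $\Sigma_{w_k}=\mathrm{diag}(1/2,\mu^{-2})$. The first coordinate is a random walk controlled at even steps. The second coordinate penalizes any failure to repeat that input at the following odd step.

**Theorem 2.** Fix an integer $K\ge2$. For all sufficiently large $\mu$, the following statements hold for
$$
\varepsilon\in\mathcal I=\Big[\frac1{4\log\mu},\ \frac{3K^2+1}{\log\mu}\Big].
$$

1. As $T\to\infty$, the fraction of stochastic steps of an optimal solution converges to a number $d(\varepsilon)$ that does not depend on the choice of optimal solutions.
2. The function $d$ is continuous and nonincreasing. It equals $1$ at the left end of $\mathcal I$ and is at most $1/K$ at the right end.
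3. Each rational number strictly between these end values is taken on an interval of positive length. In particular, $d$ is locally constant on a dense open set.
4. Some periodic prior in $\mathcal R$ attains the optimal average cost $\lim_T\min_{\rho\in\mathcal R}J_T(\rho)/T$ if and only if $d(\varepsilon)$ is rational. ◇

The proof is given in Appendix B. One fixed system thus passes through infinitely many periodic phases as the temperature rises, and at uncountably many temperatures every periodic Gaussian prior is strictly suboptimal.

The starting point is an exact scalar reduction. Put
$$
M=\frac{\mu^2}{\mu+1/10},\qquad R=\frac1{10}+\mu-M,\qquad\omega=\mu^{-2}.
$$
Note that $R\uparrow1/5$ as $\mu\to\infty$. If the prior variances at an even step and the next odd step are $\varepsilon\sigma$ and $\varepsilon\tau$, set
$$
\eta=\frac{M}{1+\tau(\mu+1/10)},\qquad g=\frac{\sigma}{1+\sigma(R+\eta)}.
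$$
This maps $[0,\infty)^2$ bijectively onto $\{0<\eta\le M,\ 0\le g<1/(R+\eta)\}$.

**Lemma 1.** Index the pairs of steps backward in time. Let $P_0=1$ and $P_{i+1}=f(P_i,g_i)$, where $f(P,g)=1+P/(1+gP)$. Then
$$
2J_T(\rho)=\sum_{i=0}^{T/2-1}\big[P_i+\varepsilon\log(1+g_iP_i)+\chi(g_i,\eta_i)\big]+\tfrac12P_{T/2}+\omega\mu(T+1),
$$
where
$$
\chi(g,\eta)=-\varepsilon\log(1-g(R+\eta))+\varepsilon\log(M/\eta)-\omega(M-\eta).
$$
◇

**Proof.** Let $k$ be even and $\Pi_{k+2}=\mathrm{diag}(P,\mu)$. Proposition 1 gives $\Pi_{k+1}=\mathrm{diag}(P,\mu-M+\eta)$ and $\Pi_k=\mathrm{diag}(f(P,g),\mu)$. The trace terms of (1) at $k+1$ and $k+2$ sum to $P+2\omega\mu-\omega(M-\eta)$. The determinant at $k+1$ is $M/\eta$, and the one at $k$ is
$$
1+\sigma(R+\eta+P)=\frac{1+gP}{1-g(R+\eta)}.
$$
Summing over the pairs and adding the trace term at time $0$ gives the formula. □

## 5 Conclusion

Optimal priors of the MIOCP need not share the time symmetry of the data. For rapidly sampled unstable plants with an input rate penalty, we found the exact order of the loss caused by a constant prior, with and without the Gaussian restriction. We also exhibited a system whose fraction of stochastic steps is a devil's staircase in the temperature.

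Theorem 2 uses Gaussian priors and data of period two. Whether aperiodicity also occurs for time-invariant data or for unrestricted priors remains open, as do the leading constants in Theorem 1.

## Appendix A: Proofs of Theorem 1 and Corollary 1

Here $c,C>0$ denote constants depending only on $\mathsf A,\mathsf B,\varepsilon$. We take $N$ large, and then $T$ large depending on $N$.

### A.1 Upper bounds

We may use history-dependent policies. Indeed, replacing one by the conditional laws of $u_k$ given $x_k$ preserves the law of each $(x_k,u_k)$. By convexity, it does not increase the expected KL terms.

Choose $\tau>0$ so small that $(e^{\mathsf A\tau},\mathsf B)$ is controllable, and choose $G$ so that $e^{\mathsf A\tau}(I+\mathsf BG)$ is Schur stable. Let $l\geq1$ be an integer with $L=l/N\to0$, and define
$$
\varphi_i=\frac{\max\{0,\min(i,2l-i)\}}{hl^2}.
$$
Then $h\sum_i\varphi_i=1$, $\max_i\varphi_i=1/L$, and $\sum_i(\varphi_{i+1}-\varphi_i)^2/h=2L^{-3}$.

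Divide time into cycles of $\lfloor\tau N\rfloor$ steps. At the start of a cycle, round $Gz$ to a point $\zeta\in\mathbb Z^m$. Apply $u=\varphi_i\zeta$ at step $i$ of the cycle.

Over one cycle, $z$ is multiplied by $e^{\mathsf A\tau}(I+\mathsf BG)+o(1)$ and perturbed by a term with bounded second moment. Hence $\mathbb E\|z_k\|^2$ and $\mathbb E\|\zeta\|^2$ are bounded uniformly in $N$ and in time. The quadratic cost per unit time is therefore $O(L^{-3})$. All this remains true if independent $\mathcal N(0,h^2I)$ noise is added to any of the inputs.

**Class $\mathcal A$.** At step $i$, use as prior the law of $\varphi_i\tilde\zeta$, where $\tilde\zeta$ has weights proportional to $e^{-\|\zeta\|^2}$ on $\mathbb Z^m$. Since $\mathcal D_{\rm KL}[\delta_u\|\rho]=-\log\rho(\{u\})$, the expected KL term is $O(1)$ when $\varphi_i\ne0$ and zero otherwise. The cost is $O(L^{-3}+NL)$. Take $L\asymp N^{-1/4}$.

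**Class $\mathcal A_{\rm c}$.** Use the average of these priors over a cycle. The expected KL term is $O(\log N)$ when $\varphi_i\neq0$. Otherwise it is at most $-\log(1-2l/\lfloor\tau N\rfloor)=O(L)$. The cost is $O(L^{-3}+NL\log N)$. Take $L\asymp(N\log N)^{-1/4}$.

**Class $\mathcal R$.** When $\varphi_i\ne0$, add $\mathcal N(0,h^2I)$ noise and use the prior $\mathcal N(0,N^2I)$. Since $\varphi_i\le N$, the expected KL term is $O(\log N)$. At the other steps use $\mathcal N(0,0)$. The cost is again $O(L^{-3}+NL\log N)$.

**Class $\mathcal R_{\rm c}$.** Add the noise and use $\mathcal N(0,N^2I)$ at every step. With the same $L$, the cost is $O(N\log N)$.

### A.2 How often the input must be random

Fix any $(\pi,\rho)$ and put $\Lambda=J_T(\pi,\rho)/(Th)$. For all the lower bounds we may assume $\Lambda\le N\log N$. A bar denotes the average over $0\le k<T$. Set
$$
\mathcal K_k=\mathbb E\,\mathcal D_{\rm KL}[\pi_k(\cdot|x_k)\|\rho_k],\qquad D_k=\mathbb E\|u_k-y_k\|^2 .
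$$
From (2), $\mathbb E\|e_{k+1}\|^2=D_k+mh^2$ and $u_k-u_{k-1}=u_k-y_k+w^y_{k-1}$. Consequently,
$$
\bar{\mathcal K}\le h\Lambda/\varepsilon,\qquad\bar D\le2h^2\Lambda,\qquad\mathbb E\|u_k-u_{k-1}\|^2\le2\,\mathbb E\|e_{k+1}\|^2. \tag{4}
$$
Let primes denote an independent copy of the closed loop, and put $v_k=u_k-u_k'$.

**Lemma 2.** There are constants $t,c>0$ such that $\delta_k=\mathbb P(\|v_k\|>t)$ satisfies $\bar\delta^{\,3}\Lambda\ge c$. ◇

**Proof.** Take a unit vector $q$ with $q^*\mathsf A=aq^*$ and $\mathrm{Re}\,a>0$, and an integer $\ell\geq1$ with $|e^{a\ell}|\ge16$. Consider the $J=\lfloor T/(\ell N)\rfloor$ consecutive windows $W_j$ of $\ell N$ steps. Put
$$
\xi_j=q^*(z_{j\ell N}-z'_{j\ell N}),\qquad U_j=h\sum_{k\in W_j}\|v_k\|.
$$
Then $|\xi_{j+1}-e^{a\ell}\xi_j-\gamma_j|\le CU_j$. Here $\gamma_j$ is a nonzero centered Gaussian variable, independent of $\xi_j$, whose law does not depend on $j$ or $N$.

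For complex $s$ and $\gamma$, we have $\max(|s+\gamma|,|s-\gamma|)\ge\max(|s|,|\gamma|)$. The symmetry of $\gamma_j$ thus gives
$$
\mathbb E|s+\gamma_j|^{1/2}\ge\tfrac14|s|^{1/2}+\tfrac14\mathbb E|\gamma_j|^{1/2}.
$$
By subadditivity of the square root,
$$
\mathbb E|\xi_{j+1}|^{1/2}\ge\mathbb E|\xi_j|^{1/2}+c-C\,\mathbb EU_j^{1/2}.
$$
The state cost gives $\mathbb E|\xi_J|^2\le8T\Lambda$, so $\mathbb E|\xi_J|^{1/2}=o(J)$ as $T\to\infty$. Summing over $j$, we obtain a constant $c_*>0$ with
$$
\frac1J\sum_j\mathbb EU_j^{1/2}\ge c_*. \tag{5}
$$

Next, define
$$
X_j=h\,\#\{k\in W_j:\|v_k\|>t\},\qquad
E_j=h\sum_{k\in W_j}\|v_k\|^2+\frac1h\sum_{k-1,k\in W_j}\|v_k-v_{k-1}\|^2 .
$$
We claim the Poincaré-type inequality
$$
U_j\le\ell t+X_j^{3/2}E_j^{1/2}. \tag{6}
$$
If $\|v_k\|>t$ throughout $W_j$, then $X_j=\ell\ge1$ and (6) follows from the Cauchy–Schwarz inequality. Otherwise, each $k\in W_j$ is within $X_j/h$ steps of an index of $W_j$ at which $\|v\|\le t$. Applying Cauchy–Schwarz to the increments gives $\|v_k\|\le t+(X_jE_j)^{1/2}$. Only $X_j/h$ indices exceed $t$, so (6) follows.

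Choose $t$ with $(\ell t)^{1/2}=c_*/2$. The average of $\mathbb EX_j$ over $j$ is at most $C\bar\delta$. By (4), the average of $\mathbb EE_j$ is at most $C\Lambda$. Now (5), (6) and Hölder's inequality give $c_*/2\le C\bar\delta^{3/4}\Lambda^{1/4}$. □

### A.3 Lower bounds

Let $\tilde u_k\sim\rho_k$ be independent of both copies. The Donsker–Varadhan inequality gives
$$
\mathbb E\phi(y_k,u_k)\le\mathcal K_k+\log\mathbb Ee^{\phi(y_k,\tilde u_k)}\le\mathcal K_k+\mathbb E\big[e^{\phi(y_k,\tilde u_k)}-1\big] \tag{7}
$$
whenever the left side is finite. Put $b=t/6$ and
$$
\alpha_k=\mathbb P(\|u_k-y_k\|>b),\qquad\tilde\alpha_k=\mathbb P(\|\tilde u_k-y_k\|>b).
$$
By (4), $\bar\alpha\le Ch^2\Lambda$.

**Class $\mathcal A$.** Taking $\phi=-\mathbf 1\{\|u-y\|>b\}$ in (7) gives
$$
\tilde\alpha_k\le2(\mathcal K_k+\alpha_k). \tag{8}
$$
Comparing both $u_k$ and $u_k'$ with $\tilde u_k$ gives $\delta_k\le2(\alpha_k+\tilde\alpha_k)$. Thus $\bar\delta\le Ch\Lambda$, and Lemma 2 yields $\Lambda\ge cN^{3/4}$.

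**Class $\mathcal A_{\rm c}$.** We may assume $\Lambda\le N^{7/8}$. Let $(y,u,\tilde u)$ be $(y_k,u_k,\tilde u_k)$ at a uniformly random time. Because the prior is constant, $\tilde u$ is independent of $y$.

By (4) and (8), both $\bar{\mathcal K}$ and $\mathbb P(\|\tilde u-y\|>b)$ are at most $\theta:=Ch\Lambda$. By independence, there is a point $y^\circ$ with $\mathbb P(\|\tilde u-y^\circ\|>b)\le\theta$. It follows that $\mathbb P(\|y-y^\circ\|>2b)\le2\theta$. Define
$$
S=\{(y,u):\|u-y^\circ\|>3b,\ \|u-y\|\le b\}.
$$
The event $(y,\tilde u)\in S$ implies both of the preceding events, which are independent. Its probability is therefore at most $2\theta^2$.

Average (7) over $k$ with $\phi=\log(1/\theta)\mathbf 1_S$. This gives
$$
\mathbb P((y,u)\in S)\le\frac{3\theta}{\log(1/\theta)}\le\frac{Ch\Lambda}{\log N}.
$$
Hence
$$
\bar\delta\le2\,\mathbb P(\|u-y^\circ\|>3b)\le2\,\mathbb P((y,u)\in S)+2\bar\alpha\le\frac{Ch\Lambda}{\log N}.
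$$
Lemma 2 yields $\Lambda\ge c(N\log N)^{3/4}$.

**Classes $\mathcal R$ and $\mathcal R_{\rm c}$.** Let $\vartheta$ be the fraction of steps with $\lambda_{\max}(\Sigma_{\rho_k})\ge\sqrt h$. Taking $\phi=-\|u-y\|^2/(2h)$ in (7) gives
$$
\tfrac12\log|I+\Sigma_{\rho_k}/h|\le\mathcal K_k+D_k/(2h).
$$
Therefore $\vartheta\le Ch\Lambda/\log N$.

At each remaining step, taking $\phi=\|u\|^2/(4\sqrt h)$ gives $\mathbb E\|u_k\|^2\le4\sqrt h(\mathcal K_k+m)$. By Markov's inequality,
$$
\bar\delta\le\vartheta+C\sqrt h\,(1+h\Lambda).
$$
Since $\Lambda\le N\log N$, the last term is $O(N^{-1/2}\log N)=o(\Lambda^{-1/3})$. Lemma 2 now gives
$$
c\Lambda^{-1/3}\le\vartheta\le\frac{C\Lambda}{N\log N}. \tag{9}
$$
This implies $\Lambda\ge c(N\log N)^{3/4}$. For a constant prior, $\vartheta>0$ forces $\vartheta=1$, so $\Lambda\ge cN\log N$. Theorem 1 is proved.

An optimal prior in $\mathcal R$ has $\Lambda\le C(N\log N)^{3/4}$ by Appendix A.1. Substituting this into (9) proves Corollary 1. □

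## Appendix B: Proof of Theorem 2

Write $c=\varepsilon\log\mu\in[1/4,c_1]$, where $c_1=3K^2+1$. Put $L=2c_1+4$ and $\bar P=L+1$. In this appendix, constants $C$ depend only on $K$. The symbol $o(1)$ refers to $\mu\to\infty$, uniformly in $\varepsilon\in\mathcal I$.

### B.1 The price of a gain

Define $\psi(g)=\min_\eta\chi(g,\eta)$ for $0\le g<1/R$. This function is jointly continuous in $(g,\varepsilon)$ and tends to infinity as $g\uparrow1/R$. The inequalities
$$
M-\eta\le M\log(M/\eta),\qquad \frac{M}{\eta(1-g\eta)}\ge1+gM
$$
give
$$
\psi(g)\ge(\varepsilon-\omega M)\log(1+gM). \tag{10}
$$
Here $\omega M\le1/\mu$. Also $\psi(0)=0$, attained only at $\eta=M$. Combining (10) with the choice $\eta=1/100$ shows that, for each fixed $g_0>0$,
$$
\psi(g)=c+o(1)\quad\text{uniformly on }[g_0,9/2]. \tag{11}
$$

Now let $g\ge4$ and put $r=1/g=R+\eta+1/\sigma$. The function $\chi$ is strictly convex in $\eta$. Its stationarity condition and the envelope theorem give
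$$
1/\eta=\sigma+\omega/\varepsilon,\qquad\psi'(g)=\varepsilon\sigma r(R+\eta). \tag{12}
$$
Parametrize these relations by $\sigma$. Then $g$ increases with $\sigma$, and $|d\log\eta/d\log\sigma|\le1$. The logarithmic derivatives of $r$ and $R+\eta$ are therefore at most $(r-R)/r\le1/4$ in absolute value. It follows that
$$
\frac{d\log\psi'}{d\log\sigma}\ge\frac12,\qquad 0<\frac{d\log g}{d\log\psi'}\le\frac{2(r-R)}r\le\frac4{\sigma r}. \tag{13}
$$
In particular, $\psi$ is smooth, increasing and strictly convex on $[4,1/R)$.

### B.2 On and off moves

By Lemma 1, Problem 1 is a deterministic control problem. A *move* takes $P$ to $f(P,g)$ at cost
$$
s(P,g)=P+\varepsilon\log(1+gP)+\psi(g).
$$
Let $\mathcal V$ be the set of concave functions on $[1,\infty)$ that vanish at $1$ and have slopes in $[1/2,L]$. For $V\in\mathcal V$ and $P\ge0$, define
$$
\mathcal TV(P)=\min_g\Phi(g),\qquad \Phi(g)=s(P,g)+V(f(P,g)).
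$$
The function $\mathcal TV$ is concave with slopes at least $1$, and $\mathcal TV(0)=0$. Choosing $g=1$ gives $\mathcal TV(1)\le c_1+2+L/2=L$. By concavity, its slopes on $[1,\infty)$ are at most $\mathcal TV(1)$.

Thus $V\mapsto\mathcal TV-\mathcal TV(1)$ maps $\mathcal V$ into itself. Under locally uniform convergence, this map is continuous and $\mathcal V$ is compact and convex. The Schauder–Tychonoff theorem provides a solution of
$$
\mathcal TV=V+\lambda\quad\text{on }[1,\infty),\qquad V\in\mathcal V. \tag{14}
$$
For every solution, $\lambda\le L$ and the slopes of $V$ lie in $[1,\lambda]$.

**Lemma 3.** For any $V\in\mathcal V$ and $P\in[1,\bar P]$, every minimizer of $\Phi$ satisfies $g=0$ or $g>4$, and $f(P,g)\le\bar P$. ◇

**Proof.** Put $g_0=1/(16L\bar P^2)$. By (10),
$$
\Phi(g)-\Phi(0)\ge(\varepsilon-\omega M)\log(1+gM)-L\bar P^2g .
$$
The right side is concave, vanishes at $0$, and equals $c-1/16+o(1)>0$ at $g_0$. This excludes $(0,g_0]$.

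For $g\in[g_0,4]$, we have $f(P,g)-f(P,9/2)\ge1/55$. By (11), $\Phi(g)-\Phi(9/2)\ge1/110-o(1)>0$.

Finally,
$$
\Phi(0)-\Phi(9/2)\ge\tfrac12(P-\tfrac14)-c-o(1), \tag{15}
$$
which excludes $g=0$ when $P>L$. Since $f(P,0)=P+1$, and $f(P,g)<5/4$ for $g\ge4$, the last assertion follows. □

Call a move *off* if $g=0$ and *on* if $g\geq4$. With $\eta$ chosen optimally, an off move has $\sigma=\tau=0$. An on move has $\sigma>0$ and $\eta<M$, so both of its time steps are stochastic.

Fix a solution of (14). The *slack* of a move is
$$
s(P,g)+V(f(P,g))-V(P)-\lambda\ge0 .
$$
A move is *tight* if its slack is zero. A *tight orbit* is an infinite sequence of consecutive tight moves in $[1,\bar P]$. By Lemma 3, one starts from every point of this interval. Its average cost is $\lambda$, and no bounded orbit has a smaller average cost. Hence $\lambda=\lambda(\varepsilon)$ does not depend on $V$.

We describe an orbit of on and off moves by its *gaps* $n_j$. From $1+p_j$, where $0\le p_j\le1/4$, it makes $n_j-1$ off moves and then one on move with gain $g_{j+1}$. Thus
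$$
\xi_j=p_j+n_j,\qquad 1/p_{j+1}=g_{j+1}+1/\xi_j, \tag{16}
$$
where $\xi_j$ is the state at which the on move is made. Write $S_J=n_0+\dots+n_{J-1}$.

### B.3 Tight orbits are balanced

**Lemma 4.** For a fixed solution of (14), the following statements hold for states in $[1,\bar P]$.

(a) If an on move is tight at $P$, then $\lambda\le3P$, and the off move is not tight at any $P'>P$.

(b) If tight on moves take $\xi$ and $\tilde\xi$ to $1+p$ and $1+\tilde p$, and $\xi<\tilde\xi$, then $p<\tilde p$.

(c) Any two tight orbits starting in $[1,5/4]$ satisfy $|S_J-\tilde S_J|\le1$ for all $J$. ◇

**Proof.** (a) Define
$$
G(P')=\min_{g\ge4}\{s(P',g)-P'+V(f(P',g))\}.
$$
Its slopes on $[P,\infty)$ are at most $\varepsilon+\lambda/(1+4P)^2$. We have $V(P')\le P'-\lambda+G(P')$, with equality at $P$. Since the off move at $P$ has nonnegative slack,
$$
\lambda-P\le V(P+1)-V(P)\le1+\varepsilon+\lambda/25 .
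$$
Hence $\lambda\le3P$, and the slopes of $G$ beyond $P$ are at most $\varepsilon+3/25<1$. The slopes of $V$ are at least $1$, and $G(P)\le V(1+P)$. Therefore $G(P')<V(1+P')$ for $P'>P$.

(b) The number $p$ is an interior minimizer of $H_\xi(p)+V(1+p)$, where
$$
H_\xi(p)=-\varepsilon\log p+\psi(1/p-1/\xi).
$$
The same holds for $\tilde p$ and $\tilde\xi$. Let $g$ and $\tilde g$ be the two gains.

Suppose $p>\tilde p$. The exchanged gains $1/\tilde p-1/\xi$ and $1/p-1/\tilde\xi$ lie strictly between $g$ and $\tilde g$ and have sum $g+\tilde g$. By strict convexity, exchanging $p$ and $\tilde p$ lowers the sum of the two objectives, a contradiction.

Suppose $p=\tilde p$, and let $\theta$ be a supergradient of $V$ at $1+p$. Minimality forces $H_\xi'(p)=H_{\tilde\xi}'(p)=-\theta$. Then $\psi'(g)=\psi'(\tilde g)$, although $g<\tilde g$. This is also impossible.

(c) By (a), we always have $|n_j-\tilde n_j|\le1$, and $p_j<\tilde p_j$ implies $n_j\ge\tilde n_j$. If $n_j<\tilde n_j$, then $\xi_j<\tilde\xi_j$, so $p_{j+1}<\tilde p_{j+1}$ by (b). This strict inequality persists while the gaps agree. The next nonzero difference of gaps is therefore positive. By symmetry, the nonzero differences alternate between $-1$ and $1$. □

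Over all tight orbits starting in $[1,5/4]$, the sequence $\min S_J$ is superadditive and $\max S_J$ is subadditive. Lemma 4(c) and Fekete's lemma give a number $\nu\in[1,\bar P]$ such that
$$
\min S_J\le J\nu\le\max S_J\le\min S_J+1\qquad\text{for all }J. \tag{17}
$$

### B.4 Existence, continuity and end values of $d$

The normalized terminal cost $(P-1)/2$ belongs to $\mathcal V$. By dynamic programming and Lemma 3, every finite-horizon optimal solution consists of on and off moves in $[1,\bar P]$. Comparison with a tight orbit from $P_0=1$ shows that its total slack is bounded independently of $T$. In particular, the optimal average of $s$ tends to $\lambda$.

Fix $J$. There is $\delta_J>0$ such that every run of $J$ gaps in $[1,\bar P]$ with total slack below $\delta_J$ has the same gaps as some tight run. Otherwise, we could pass to a limit along runs with one fixed list of gaps and slack tending to zero. Bounded slack keeps the gains away from $1/R$, so the limit would be such a tight run.

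Split an optimal solution into runs of $J$ gaps. All but a bounded number of them contain between $J\nu-1$ and $J\nu+1$ moves. Letting $T\to\infty$ and then $J\to\infty$ proves statement 1 with $d=1/\nu$. It also shows that $\nu=\nu(\varepsilon)$ does not depend on $V$.

The same limiting argument, together with the compactness of $\mathcal V$, gives the following property.

> **(C)** If $\varepsilon_l\to\varepsilon$ and a finite list of gaps occurs in a tight orbit for infinitely many $\varepsilon_l$, then it occurs in a tight orbit for some solution of (14) at $\varepsilon$.

By (C) and (17), $\limsup_l|\nu(\varepsilon_l)-\nu(\varepsilon)|\le2/J$ for every $J$. Thus $\nu$ is continuous.

At $c=1/4$, inequality (15) excludes all off moves, so $\nu=1$. At $c=c_1$, a tight on move at $P$ satisfies
$$
c_1-o(1)\le\psi(g)\le V(1+P)\le\lambda P\le3P^2 .
$$
Hence $P\ge K$, every gap is at least $K$, and $\nu\ge K$.

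### B.5 Cycles with prescribed gaps

For a rational number $\nu=a/b\in[1,\bar P]$ in lowest terms and $\theta\in[0,1)$, consider the gaps
$$
n_j=\lfloor(j+1)\nu+\theta\rfloor-\lfloor j\nu+\theta\rfloor,\qquad j\in\mathbb Z. \tag{18}
$$
They have period $b$, and a uniformly random $\theta$ gives a uniformly random shift of one sequence. Let $\lambda_\nu(\varepsilon)$ be the least average cost per move among cycles with these $b$ gaps and gains in $[4,1/R)$. Then $\lambda_\nu\ge\lambda$.

**Lemma 5.** The minimizing cycle is unique. For rational $\nu<\tilde\nu$ in $[1,\bar P]$, the function $\lambda_\nu-\lambda_{\tilde\nu}$ is strictly increasing on $\mathcal I$. ◇

**Proof.** Given periodic gains, the return map is a contraction, so they determine one cycle. A minimizer exists because $\psi\to\infty$ at $1/R$.

No minimizing gain equals $4$. Raising it to $9/2$ would lower all states, lower the next state by at least $1/55$, and increase the other costs by only $o(1)$.

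We may therefore differentiate the cost of the cycle with respect to $p_j$. Gap $j$ contributes
$$
\sum_{i=1}^{n_j}(p_j+i)+\varepsilon\log(\xi_j/p_{j+1})+\psi(1/p_{j+1}-1/\xi_j).
$$
Writing $q_j=\psi'(g_j)>0$, we obtain
$$
q_j=n_jp_j(p_j-\varepsilon/\xi_j)+(p_j/\xi_j)^2q_{j+1}. \tag{19}
$$
Here $1/7\le p_j\le1/4$ and $(p_j/\xi_j)^2\le1/25$, so $1/C\le q_j\le C$. On this range, (12) gives $1/\sigma\le C\varepsilon$. By (13), $g_j$ is a $C\varepsilon$-Lipschitz function of $q_j$, while $\log\sigma_j$, $\log\eta_j$ and $r_j$ are $C$-Lipschitz functions of $q_j$.

Take minimizers for two sequences of the form (18), at the same $\varepsilon$. Let $\Delta$ denote absolute differences between them. Equations (19) and (16) give
$$
\begin{aligned}
\Delta q_j&\le C(\Delta p_j+\Delta n_j)+\tfrac1{25}\Delta q_{j+1},\\
\Delta p_j&\le C\varepsilon\,\Delta q_j+\tfrac1{16}(\Delta p_{j-1}+\Delta n_{j-1}).
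\end{aligned}
$$
Use the norm $\|x\|_*=\sum_{j\in\mathbb Z}4^{-|j|}|x_j|$, in which either shift has norm at most $4$. For large $\mu$, the term with $C\varepsilon$ can be absorbed, and
$$
\|\Delta p\|_*+\|\Delta q\|_*\le C\|\Delta n\|_*. \tag{20}
$$
Taking $\Delta n=0$ proves uniqueness.

For fixed $(g_j,\eta_j)$, the cost is affine in $\varepsilon$. The on move with gain $g_j$ contributes the slope $\log M+\iota_j$, where
$$
\iota_j=\log\frac{\sigma_j(r_j+\xi_{j-1})}{\eta_j}\ge0 .
$$
Thus $\lambda_\nu$ is concave. Almost everywhere, its derivative is $(\log M+\bar\iota_\nu)/\nu$, where $\bar\iota_\nu$ is the mean of $\iota_j$ on the minimizing cycle.

Use the same uniformly random $\theta$ in (18) for $\nu$ and $\tilde\nu$. Then $\mathbb E\Delta n_j\le(|j|+|j+1|)(\tilde\nu-\nu)$. Inequality (20) gives
$$
|\bar\iota_\nu-\bar\iota_{\tilde\nu}|\le\mathbb E\Delta\iota_0\le C(\tilde\nu-\nu).
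$$
For large $\mu$, it follows that almost everywhere
$$
(\lambda_\nu-\lambda_{\tilde\nu})'\ge(\tilde\nu-\nu)\big(\bar P^{-2}\log M-C\big)>0 .
$$
□

**Lemma 6.** Suppose that $\nu(\varepsilon)=a/b$ in lowest terms. Then the minimizing cycle of Lemma 5 is tight, so $\lambda_{a/b}(\varepsilon)=\lambda(\varepsilon)$. Moreover, all solutions of (14) agree on $[1,\bar P]$. ◇

**Proof.** We first show that the closure of any tight orbit contains this cycle. By (17), sums of $b$ consecutive gaps take at most two adjacent values and have mean $a$. Hence there are arbitrarily long stretches on which all such sums equal $a$. Passing to a limit gives a tight orbit with $n_{j+b}=n_j$ and $S_b=a$.

On this orbit, either $p_0=p_b$, or $p_0,p_b,p_{2b},\dots$ is strictly monotone by Lemma 4(b). Passing to another limit in the second case, we obtain a tight cycle with $b$ gaps.

By (17), every sum of $J$ consecutive gaps of this cycle, with $0<J<b$, differs from $Ja/b$ by less than $1$. Restart the cycle at an index maximizing $S_J-Ja/b$. Then $S_J=\lfloor Ja/b\rfloor$, so its gaps have the form (18). Its average cost is $\lambda$, so it is the unique minimizing cycle.

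Now let $V_1,V_2$ solve (14), and put $D=V_1-V_2$. Subtracting the two slacks shows that $D$ does not decrease along a move that is tight for $V_2$. The set of maximizers of $D$ on $[1,\bar P]$ is therefore a closed set containing a tight orbit for $V_2$, and so it contains the cycle. By symmetry, the set of minimizers contains the same cycle. Hence $D$ is constant on $[1,\bar P]$, and $D(1)=0$. □

### B.6 Completion of the proof

**Statement 2.** Only monotonicity remains. If $\nu$ were not nondecreasing, continuity would provide $\varepsilon_1<\varepsilon_2$ with rational values $\nu_1=\nu(\varepsilon_1)>\nu_2=\nu(\varepsilon_2)$. By Lemma 6, $\lambda_{\nu_2}-\lambda_{\nu_1}$ would be nonnegative at $\varepsilon_1$ and nonpositive at $\varepsilon_2$. This contradicts Lemma 5.

**Statement 3.** Suppose that a rational value $a/b$ strictly between the end values of $\nu$ is taken only at $\varepsilon_0$. Then $\nu<a/b$ to the left of $\varepsilon_0$ and $\nu>a/b$ to the right. By (17), there are tight runs with $S_b\le a-1$ on the left and tight runs with $S_b\ge a+1$ on the right.

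By (C), both kinds occur at $\varepsilon_0$. By Lemma 6, they are tight for the same $V$, which contradicts Lemma 4(c). The level set is thus an interval of positive length. Every subinterval on which $d$ is nonconstant contains such a level set, which proves the density assertion.

**Statement 4.** Consider a periodic prior, whose period we may take to be even. If all its gains vanish, its average cost is infinite. Otherwise, its return map is a contraction of $[1,\infty)$, so $P_i$ converges geometrically to a cycle from every starting phase. The prior attains the optimal average cost exactly when every move of this cycle is tight and every $\eta_i$ minimizes $\chi(g_i,\cdot)$.

A tight move from $P>\lambda$ decreases $V$, and hence decreases the state. The largest state of a tight cycle is therefore at most $\lambda+1\le\bar P$. Such a cycle is a tight orbit, and (17) makes $\nu(\varepsilon)$ rational.

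Conversely, if $\nu(\varepsilon)$ is rational, Lemma 6 supplies a tight cycle. Choosing each $\eta_i$ optimally and reversing the order of the pairs gives a periodic prior that attains the optimal average cost. □
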